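# A Unique Minimal Quasidifferential Can Have Exponentially Many Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m\ge n\ge 3$ we construct two polytopes in $\mathbb R^n$ with at most $8nm$ vertices each whose equivalent minimal pair is unique up to translation and consists of polytopes with at least $m^{n-1}$ vertices and facets. In a second example, exponentially many vertices in $n$ are needed even to come within a constant factor of the minimal pair. We also construct two convex hulls of convergent sequences in $\mathbb R^3$ such that both sets of every equivalent minimal pair have a prescribed planar convex body as a face.

Keywords: *Convex analysis, minimal pairs of compact convex sets, Minkowski sums*

MSC 2020: Primary 52A20, secondary 52B05, 49J52

## 1. Introduction

In the calculus of Demyanov and Rubinov [3], the directional derivative of a function $f$ at a point is written as a difference $p_A-p_B$ of the support functions of two compact convex sets. We identify the quasidifferential $(\underline\partial f,\overline\partial f)=(A,-B)$ with the pair $(A,B)$. Two pairs describe the same derivative exactly when they are equivalent:
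$$(A,B)\sim(C,D)\iff A+D=B+C .$$
A pair $(C,D)$ is *minimal* if no other equivalent pair $(C',D')$ satisfies $C'\subset C$ and $D'\subset D$. Every class contains a minimal pair [11]. The general theory is presented in [12].

In the plane the minimal pair is unique up to translation ([5, 14]). For polygons it is obtained by cancelling parallel edges and adding at most one new edge to each set (see [1, 15]). A *reduced* pair, that is, one from which all equivalent pairs arise by adding a common summand, is also a unique minimal pair [1]. It never has more vertices than an equivalent pair of polytopes. Further cases of uniqueness are discussed in [7]. Representations with few vertices are studied in [2, 15], and Kassa [10] observed that beyond the plane, minimality and having the fewest vertices are different properties.

Grzybowski [6] proved that in $\mathbb R^3$ every minimal pair equivalent to a pair of polytopes consists of polytopes. He asked about higher dimensions, about the number of vertices of the minimal sets in terms of the given ones, and about their effective construction.

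We give lower bounds for the last two problems in every dimension $n\ge3$. In our examples the minimal pair is unique up to translation, so the bounds cannot be avoided by a good choice of minimal pair.

Theorem 2 shows that, for $m\ge n$, minimization can turn $8nm$ vertices into $m^{n-1}$ vertices and facets. In particular, $8n^2$ vertices can become $n^{n-1}$. Theorem 3 shows that the exponent $n-1$ is exact for the classes covered by our uniqueness criterion, when the given polytopes are measured by their numbers of faces. Theorem 4 gives a class in which a pair with polynomially many vertices exists, but every such pair exceeds the minimal one by a factor of order at least $\sqrt{n/\log n}$. Theorem 5 shows that the result of [6] is sharp in its own dimension: if the vertices of each given set may have one accumulation point, then all minimal pairs may have uncountably many extreme points.

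We do not decide the question from [12] whether, for $n>3$, every pair of polytopes has an equivalent minimal pair of polytopes.

The construction deletes common slabs from two sets. It is related to the reduction by cutting hyperplanes described in [12]. The uniqueness proof applies, along parallel lines, the classical minimal decomposition of a difference of convex functions of one variable (cf. [8]). The Minkowski sums with many vertices that we use are of a known type ([4, 16]). What is new is that a small pair can force such sums into every minimal pair.

## 2. Main body

Throughout, $n\ge3$ and $d=n-1$. We write points of $\mathbb R^n$ as $(x,z)$ with $x\in\mathbb R^d$, $z\in\mathbb R$, and put $u=(0,1)$. All convex sets are nonempty and compact. Let
$$p_A(y)=\max_{a\in A}\langle a,y\rangle,\qquad H_yA=\{a\in A\mid \langle a,y\rangle=p_A(y)\},\qquad t^+=\max(t,0).$$
The formula for the directional derivative of a support function ([13], Theorem 1.7.2) gives
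$$\lim_{z\to+\infty}\big(p_A(x,z)-z\,p_A(u)\big)=p_{H_uA}(x,0). \tag{1}$$

As in [6], a *common anti-summand* of $A$ and $B$ is a convex set having both as Minkowski summands. An inclusion-minimal one is called an *m.c.a.s.*

For a polytope $P$, let $v(P)$, $v^*(P)$ and $\varphi(P)$ be the numbers of its vertices, facets and nonempty faces. If $P$ has nonempty interior and is a summand of a polytope $Q$, then the normal fan of $Q$ refines that of $P$. Hence
$$v(Q)\ge v(P),\qquad v^*(Q)\ge v^*(P). \tag{2}$$

**Definition 1.**

(i) A pair $(C,D)$ is *least* if for every equivalent pair $(C',D')$ there is a $y\in\mathbb R^n$ with $C+y\subset C'$ and $D+y\subset D'$.

(ii) A pair $(C,D)$ is *staggered* if $H_uC$ is a single point and the following holds for all $x$ in a dense subset of $\mathbb R^d$: every $z\in\mathbb R$ has a neighborhood on which at least one of the functions $p_C(x,\cdot)$, $p_D(x,\cdot)$ is affine. We call such points $x$ *good*.

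**Proposition 1.** *Let $(C,D)$ be a least pair equivalent to $(A,B)$. Then the minimal pairs equivalent to $(A,B)$ are exactly the pairs $(C+y,D+y)$, $y\in\mathbb R^n$. The m.c.a.s. of $A$ and $B$ are exactly the translates of $A+D$.*

**Proof.** An equivalent minimal pair contains some pair $(C+y,D+y)$ and so equals it. Conversely, let $(C',D')\sim(C,D)$ with $C'\subset C$ and $D'\subset D$. Then $C+y\subset C'\subset C$ and $D+y\subset D'\subset D$ for some $y$. Compactness gives $y=0$. Thus $(C,D)$ and its translates are minimal.

A common anti-summand has the form $A+D'=B+C'$, and then $(C',D')\sim(A,B)$. So it contains a translate of the common anti-summand $A+D=B+C$. The second assertion now follows in the same way as the first. ∎

The next proposition is our criterion of uniqueness.

**Proposition 2.** *Every staggered pair is least.*

**Proof.** Let $(C,D)$ be staggered and $(C',D')\sim(C,D)$. Translating the two pairs separately, we may assume that $H_uC=\{0\}$ and $0\in H_uC'$. Put
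$$g=p_{C'}-p_C=p_{D'}-p_D .$$
Let $x$ be good. Near any $z$, one of these two expressions shows that $g(x,\cdot)$ is a convex function minus an affine one. Hence $g(x,\cdot)$ is locally convex, and therefore convex on $\mathbb R$. By (1),
$$\lim_{z\to+\infty}g(x,z)=p_{H_uC'}(x,0)\ge0 .$$
A convex function with a finite limit at $+\infty$ is nonincreasing, so $g(x,\cdot)\ge0$. By continuity $g\ge0$ on $\mathbb R^n$. This means that $C\subset C'$ and $D\subset D'$. ∎

We build our sets from horizontal layers.

**Definition 2.** Let $P_0=\{0\},P_1,P_2,\dots$ be a finite or infinite, uniformly bounded sequence of convex sets in $\mathbb R^d$. Let $w_1,w_2,\dots$ be positive numbers with finite sum, and put $t_i=w_1+\dots+w_i$, $t_0=0$. The *tower* with *floors* $P_i$ and *gaps* $w_i$ is the closed convex hull of $\bigcup_{i\ge0}P_i\times\{-t_i\}$.

**Proposition 3.** *Let $T$ be such a tower and $\delta_i=p_{P_i}-p_{P_{i-1}}$. Assume that $\delta_1(x)/w_1>\delta_2(x)/w_2>\cdots$ for all $x\ne0$. Then*
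$$p_T(x,z)=\sum_{i\ge1}\big(\delta_i(x)-w_iz\big)^+ . \tag{3}$$
*If the sequence is finite and $x\neq0$, then the faces $H_{(x,z)}T$, $z\in\mathbb R$, are exactly the sets $H_xP_i\times\{-t_i\}$ and the convex hulls of two consecutive ones.*

**Proof.** We have
$$p_T(x,z)=\sup_{j\ge0}\big(p_{P_j}(x)-t_jz\big)=\sup_{j\ge0}\sum_{i=1}^j\big(\delta_i(x)-w_iz\big).$$
The positive terms of the sum come first, which proves (3).

Now let the sequence be finite and $x\ne0$. If $z=\delta_j(x)/w_j$, then the supremum is attained exactly at the indices $j-1$ and $j$. For any other $z$ it is attained only at the index equal to the number of $i$ with $\delta_i(x)/w_i>z$. Every index occurs in this way. ∎

The following proposition is the central step. We compare two towers whose even-numbered slabs agree, and delete these slabs from both.

**Proposition 4.** *Let $P_0=\{0\},P_1,P_2,\dots$ be a uniformly bounded sequence of polytopes in $\mathbb R^d$, and let $\delta_i=p_{P_i}-p_{P_{i-1}}$. Assume that one of the following holds on $\mathbb R^d\setminus\{0\}$:*

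(a) *the sequence is finite and $\delta_i>0$ for all $i$;*

(b) *the sequence is infinite, $\delta_1>0$, and $\delta_i<0$ for all $i\ge2$.*

*Assume also that $\delta_1+\delta_3+\dots+\delta_{2j-1}=p_{S_j}$ for uniformly bounded convex sets $S_j$, and put $S_0=\{0\}$. Then there are gaps $w_i$ with the following property. Put $w_i'=2w_i$ for odd $i$ and $w_i'=w_i$ for even $i$. Let*

- *$A$ and $B$ be the towers with floors $P_i$ and gaps $w_i$ and $w_i'$, respectively;*
- *$C$ and $D$ be the towers with floors $S_j$ and gaps $w_{2j-1}$ and $2w_{2j-1}$, respectively.*

*Then all four towers satisfy the assumption of Proposition 3, $(A,B)\sim(C,D)$, and $(C,D)$ is staggered.*

**Proof.** Put $w_1=1$. We choose the other gaps successively so that
$$\min\Big(\frac{\delta_i}{w_i},\frac{\delta_i}{w_i'}\Big)>\max\Big(\frac{\delta_{i+1}}{w_{i+1}},\frac{\delta_{i+1}}{w_{i+1}'}\Big) \tag{4}$$
on the unit sphere of $\mathbb R^d$. The functions $\delta_i$ are continuous and have no zeros on this compact set. In case (a) it therefore suffices to take $w_{i+1}$ large. In case (b) it suffices to take $w_{i+1}$ small, and we require in addition that $w_{i+1}\le2^{-i}$ and that the right side of (4) is at most $-i$.

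By (4) and homogeneity, Proposition 3 applies to all four towers. In (3) the even-numbered terms for $A$ and $B$ coincide. Hence
$$p_A-p_B=\sum_{i\text{ odd}}(\delta_i-w_iz)^+-\sum_{i\text{ odd}}(\delta_i-2w_iz)^+=p_C-p_D .$$

The function $p_C$ vanishes near $u$, so $H_uC=\{0\}$. Let $x\ne0$. On a bounded interval of $z$ only finitely many terms of these sums are nonzero. The breakpoints of $p_C(x,\cdot)$ are the numbers $\delta_i(x)/w_i$, and those of $p_D(x,\cdot)$ are the numbers $\delta_i(x)/(2w_i)$, where $i$ is odd. All these numbers are distinct, by (4) and because $\delta_i(x)\ne0$. Thus every $x\ne0$ is good. ∎

We also need Minkowski sums with many faces. The construction below is a variant of one by Fukuda and Weibel [4]. By $e_1,\dots,e_d$ we denote the standard basis of $\mathbb R^d$.

**Proposition 5.** *For $m\ge2$ there are polytopes $G_1,\dots,G_{d-1}\subset\mathbb R^d$ with $0\in\operatorname{int}G_j$, $v(G_j)\le m+d-1$ and $\varphi(G_j)\le2^dm$, whose sum $G$ has at least $m^{d-1}$ vertices and at least $m^{d-1}$ facets.*

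**Proof.** Let $G_j$ be the convex hull of the points
$$q_{j,i}=2i\,e_j-i^2e_d\quad(0\le i\le m),\qquad -e_l-e_d\quad(1\le l\le d-1,\ l\ne j).$$
It is a $(d-2)$-fold pyramid over an $(m+1)$-gon. So it has nonempty interior, $m+d-1$ vertices, and at most $2^{d-2}(2m+4)\le2^dm$ faces.

Let $x=(\xi,1)$ with $\xi\in[0,m]^{d-1}$. Then $\langle -e_l-e_d,x\rangle<0=\langle q_{j,0},x\rangle$ and
$$\langle q_{j,i},x\rangle=\xi_j^2-(\xi_j-i)^2 .$$
Hence $H_xG_j$ is spanned by those $q_{j,i}$ for which $i$ is nearest to $\xi_j$.

For $\xi\in\{0,\dots,m\}^{d-1}$ the face $H_xG$ is the point $(2\xi,-\|\xi\|^2)$, and these points are distinct. For $\xi\in\{\frac12,\dots,m-\frac12\}^{d-1}$ the face $H_xG$ is a sum of $d-1$ segments with the independent directions $e_j-\xi_je_d$. This gives $m^{d-1}$ facets. Finally, we translate each $G_j$ so that $0$ lies in its interior. ∎

We can now place an arbitrary Minkowski sum of $d$-dimensional polytopes in a least pair, paying only for the vertices of its summands.

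**Theorem 1.** *Let $F_1,\dots,F_k\subset\mathbb R^d$ be polytopes with $0\in\operatorname{int}F_j$, and let $S_j=F_1+\dots+F_j$. There are polytopes $A,B,C,D\subset\mathbb R^n$ with nonempty interiors such that $(A,B)\sim(C,D)$, the pair $(C,D)$ is staggered, and the following hold.*

(i) *Each of $A$ and $B$ has at most $2\sum_jv(F_j)$ vertices, and its number of nonempty faces is at most*
$$3+3\sum_{j\le k}\varphi(F_j)+\sum_{j<k}\varphi(F_j)\varphi(F_{j+1}).$$

(ii) *Each of $C$ and $D$ has exactly $1+\sum_jv(S_j)$ vertices and at least $\sum_jv^*(S_j)$ facets.*

(iii) *The projection $(x,z)\mapsto x$ maps both $C$ and $D$ onto $S_k$.*

**Proof.** Put $\mu_1=0$, and choose $\mu_2,\dots,\mu_k>0$ successively so that $(\mu_j+1)F_j\subset\operatorname{int}(\mu_{j+1}F_{j+1})$. Let
$$P_{2j-2}=\mu_jF_j,\qquad P_{2j-1}=(\mu_j+1)F_j\qquad(1\le j\le k).$$
Condition (a) of Proposition 4 holds, and $\delta_{2j-1}=p_{F_j}$. That proposition provides $A,B,C,D$, where $C$ and $D$ have the floors $S_j$. Since $S_0\subset\dots\subset S_k$, we obtain (iii).

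Every vertex of a finite tower is a vertex of one of its floors. This gives the first bound in (i).

Apart from the whole polytope, its top vertex and its bottom facet, every face of $A$ or $B$ is described by Proposition 3. The faces lying in one floor number at most $2\sum_j\varphi(F_j)$. A face joining $P_{2j-2}$ to $P_{2j-1}$ is determined by $H_xF_j$. A face joining $P_{2j-1}$ to $P_{2j}$ is determined by $H_xF_j$ and $H_xF_{j+1}$. This gives the second bound in (i).

By Proposition 3, every vertex of every floor $S_j$ is a vertex of $C$. If $x$ is a unit facet normal of $S_j$, $j\ge1$, then the face joining $H_xS_{j-1}$ to $H_xS_j$ has dimension $d$, so it is a facet of $C$. Different choices of $(j,x)$ give different facets. The same applies to $D$, and (ii) follows. ∎

Our main result follows by choosing the summands.

**Theorem 2.** *Let $m\ge n\ge3$. There are polytopes $A,B\subset\mathbb R^n$, each with at most $8nm$ vertices and at most $c_nm$ faces, where $c_n$ depends only on $n$, with the following properties.*

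(i) *The minimal pair $(C,D)$ equivalent to $(A,B)$ is unique up to translation and staggered. The m.c.a.s. $E$ of $A$ and $B$ is unique up to translation.*

(ii) *Each of $C$, $D$, $E$ is a polytope with at least $m^{n-1}$ vertices and at least $m^{n-1}$ facets.*

**Proof.** Let $\Delta\subset\mathbb R^d$ be a simplex with $0$ in its interior, and take the $G_j$ from Proposition 5. Apply Theorem 1 to the list
$$G_1,\ \Delta,\ G_2,\ \Delta,\ \dots,\ G_{d-1},\ \underbrace{\Delta,\dots,\Delta}_{m}.$$
Assertion (i) follows from Propositions 1 and 2, with $E=A+D$.

The list contains $m+d-2\le2m$ simplices with $n$ vertices each, and $v(G_j)\le2m$. Hence $\sum_jv(F_j)\le4nm$, and $A$ and $B$ have at most $8nm$ vertices. No two of the $G_j$ are adjacent in the list. So in the face bound of Theorem 1(i), at most $3(d-1)$ terms involve some $G_j$, and each of them is at most a constant times $m$. The other terms, at most $4m$ in number, are bounded by a constant. The constants depend only on $n$.

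The last $m$ partial sums $S_j$ have $G$ as a summand. By (2), each of them has at least $m^{n-2}$ vertices and facets. Theorem 1(ii) gives the bounds for $C$ and $D$, and (2) gives them for $E$. ∎

**Corollary 1.** *Let $n\ge3$ and $N\ge8n^2$. There are two polytopes in $\mathbb R^n$ with at most $N$ vertices each such that every m.c.a.s. of them is a polytope with at least $\lfloor N/(8n)\rfloor^{n-1}$ vertices and facets.*

**Proof.** Take $m=\lfloor N/(8n)\rfloor$ in Theorem 2. ∎

**Remark 1.** The trivial common anti-summand $A+B$ has at most $N^2$ vertices. So for $n\ge4$ and large $N$, every minimal one has more vertices than $A+B$. For $N=8n^2$, any procedure that lists the vertices or the facets of a minimal pair must produce at least $n^{n-1}$ items. The bounds concern such lists: by (3), the sets $C$ and $D$ still have a short description as Minkowski sums of pyramids.

The next theorem shows that, for fixed $n$, no class containing a staggered pair does better than Theorem 2 in terms of the number of faces of $A$ and $B$.

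**Theorem 3.** *Let $A,B\subset\mathbb R^n$ be polytopes which together have $M\ge1$ faces of dimension one or two. If $(A,B)$ is equivalent to a staggered pair $(C,D)$, then $C$, $D$ and $A+D$ are polytopes with at most*
$$2\sum_{i=0}^{n-1}\binom{M-1}{i} \tag{5}$$
*vertices. For fixed $n$ the order $M^{n-1}$ of this bound is attained.*

**Proof.** We may assume that $H_uC=\{0\}$. Call the normal cone of an edge of $A$ or $B$ a *wall*. For each wall take its linear hull. For each two-dimensional face of $A$ or $B$ take a linear hyperplane containing $u$ and the normal cone of that face. We obtain at most $M$ hyperplanes through $0$. By Schläfli's classical bound, the number of open cones into which they divide $\mathbb R^n$ is at most (5).

Let $U$ be one of these cones. It meets no wall, so $p_A$ and $p_B$ are linear on $U$. We show that $p_C$ is linear on $U$ as well.

Those of our hyperplanes that contain $u$ cut out a cone $V\times\mathbb R\supset U$, where $V\subset\mathbb R^d$ is open and convex. A wall that meets $V\times\mathbb R$ lies in the graph of a linear function on $\mathbb R^d$. Its relative boundary consists of normal cones of two-dimensional faces, and so misses $V\times\mathbb R$. By connectedness, the relative interior of the wall contains the whole graph over $V$. Across this graph, the $z$-derivative of the corresponding support function jumps by the height of the corresponding edge.

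Collecting walls that lie in the same graph, we obtain distinct linear functions $\ell_i$ and real numbers $\alpha_i$ with the following property. For every $x\in V$, the second derivative of $(p_A-p_B)(x,\cdot)$ is the sum of the point masses $\alpha_i$ at $\ell_i(x)$.

Let $x\in V$ be good and such that the numbers $\ell_i(x)$ are distinct. Such points are dense in $V$. The second derivatives of $p_C(x,\cdot)$ and $p_D(x,\cdot)$ are nonnegative measures with disjoint supports, and their difference is the measure just described. So the first of them consists of the masses $\alpha_i^+$. By (1), $p_C(x,z)\to0$ as $z\to+\infty$. Therefore
$$p_C(x,z)=\sum_i\alpha_i^+\big(\ell_i(x)-z\big)^+ .$$
By continuity this holds on $V\times\mathbb R$. Since $U$ misses the graphs of the $\ell_i$, the function $p_C$ is linear on $U$. So are $p_D=p_C-p_A+p_B$ and $p_{A+D}$.

The cones $U$ have dense union. Hence each of the three support functions is the maximum of its linear pieces on these cones, which proves the bound. The last assertion follows from Theorem 2, where $M\le2c_nm$. ∎

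One might hope to keep the number of vertices small by accepting a pair that is only roughly minimal. In high dimensions this is also impossible.

**Theorem 4.** *For $n\ge3$ there are polytopes $A,B\subset\mathbb R^n$ with fewer than $4n^2$ vertices each, and an equivalent least pair $(C,D)$, with the following property. If $\lambda\ge1$, $(C',D')$ is an equivalent pair of polytopes, and $C'$ lies in a translate of $\lambda C$, then*
$$v(C')\ge\tfrac12\exp\Big(\frac{n-1}{8\lambda^2}\Big).$$
*The same holds with $D',D$ in place of $C',C$.*

**Proof.** Apply Theorem 1 to the $d$ polytopes
$$F_j=\operatorname{conv}\big(\{\pm e_j\}\cup\{\pm e_l/d\mid l\ne j\}\big).$$
Then $A$ and $B$ have at most $4d^2$ vertices. With $Q=[-1,1]^d$ we have $Q\subset S_d\subset2Q$.

Let $R$ be the projection of $C'$ to $\mathbb R^d$. By Proposition 2, $C'$ contains a translate of $C$. Using Theorem 1(iii) and translating $R$, we may assume that
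$$Q+y\subset R\subset2\lambda Q$$
for some $y\in\mathbb R^d$.

Let $\sigma$ be uniformly distributed on $\{-1,1\}^d$. With probability at least $\frac12$ we have $\langle\sigma,y\rangle\ge0$, and then some vertex $a$ of $R$ satisfies $\langle\sigma,a\rangle\ge d$. For a fixed $a\in2\lambda Q\setminus\{0\}$, Hoeffding's inequality [9] gives
$$\mathbb P\big(\langle\sigma,a\rangle\ge d\big)\le\exp\Big(-\frac{d^2}{2\|a\|^2}\Big)\le\exp\Big(-\frac d{8\lambda^2}\Big).$$
Summing over the vertices, we get $v(C')\ge v(R)\ge\frac12\exp(d/(8\lambda^2))$. The proof for $D'$ is identical. ∎

We now turn to infinite towers. Call a set *almost polytopal* if it is the convex hull of a convergent sequence and its limit. Such a set has countably many extreme points, with at most one accumulation point.

**Theorem 5.** *Let $n\ge3$, and let $K\subset\mathbb R^{n-1}$ be any compact convex set with nonempty interior. There are almost polytopal sets $A,B\subset\mathbb R^n$ whose equivalent minimal pair $(C,D)$ is unique up to translation, and for which $H_{-u}C$ and $H_{-u}D$ are translates of $K\times\{0\}$.*

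**Proof.** We may assume that $0\in\operatorname{int}K$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\Delta\supset\mathbb B$ be a polytope. For functions, $\|\cdot\|$ denotes the supremum norm on the unit sphere. Choose polytopes $K_r$, $r\ge1$, with
$$K+\tfrac34\,2^{-r}\mathbb B\subset K_r\subset K+2^{-r}\mathbb B .$$
Then $K_{r+1}\subset\operatorname{int}K_r$ and $\|p_{K_r}-p_{K_{r+1}}\|\le2^{-r}$.

Fix a large $r_0$. For $r=r_0,r_0+1,\dots$ we pass from $K_r$ to $K_{r+1}$ in $2^r$ equal steps, through the polytopes
$$(1-s2^{-r})K_r+s2^{-r}K_{r+1}\qquad(0\le s<2^r).$$
This gives a decreasing sequence $S_1=K_{r_0},S_2,\dots$ converging to $K$. If the step from $S_j$ to $S_{j+1}$ belongs to stage $r$, put $U_j=2^{-r}K_r$ and $V_j=2^{-r}K_{r+1}$. On the unit sphere we then have
$$p_{S_{j+1}}-p_{S_j}=p_{V_j}-p_{U_j}<0 . \tag{6}$$

Let $\eta_j=\|p_{U_{j+1}}-p_{V_j}\|$. If steps $j$ and $j+1$ both belong to stage $r$, then $0<\eta_j\le4^{-r}$. If step $j$ is the last one of stage $r$, then $\eta_j=2^{-r-1}\|p_{K_{r+1}}\|>0$. So the $\eta_j$ of stage $r$ add up to at most $2^{-r}(2+\|p_K\|)$. Therefore the numbers
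$$\gamma_j=2\sum_{i\ge j}\eta_i$$
are finite and tend to $0$, and $\gamma_1\le2^{2-r_0}(2+\|p_K\|)$. We take $r_0$ so large that $U_1+\gamma_1\Delta\subset\operatorname{int}K$. Define
$$P_0=\{0\},\quad P_1=S_1,\quad P_{2j}=U_j+\gamma_j\Delta,\quad P_{2j+1}=V_j+\gamma_j\Delta\qquad(j\ge1).$$

We check condition (b) of Proposition 4 on the unit sphere. We have $\delta_1>0$, and $\delta_2<0$ by the choice of $r_0$. By (6), $\delta_{2j+1}=p_{S_{j+1}}-p_{S_j}<0$. Finally,
$$\delta_{2j+2}=p_{U_{j+1}}-p_{V_j}-2\eta_j\,p_\Delta\le-\eta_j<0 .$$
The odd-numbered increments telescope to the functions $p_{S_j}$. So Proposition 4 provides towers $A,B,C,D$. By Propositions 1 and 2, $(C,D)$ is the unique minimal pair equivalent to $(A,B)$, up to translation.

The polytopes $P_i$ converge to $\{0\}$ and the gaps have a finite sum. Hence the vertices of the floors of $A$, listed floor by floor, form a convergent sequence in $\mathbb R^n$. Thus $A$ is almost polytopal, and so is $B$.

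Let $-\tau_j$ be the height of the floor $S_j$ in $C$, and let $\tau=\lim\tau_j$. Then $C$ is the convex hull of the compact set
$$\big(K\times\{-\tau\}\big)\cup\bigcup_{j\ge0}\big(S_j\times\{-\tau_j\}\big).$$
Since $\tau_j<\tau$ for all $j$, we get $H_{-u}C=K\times\{-\tau\}$. In the same way, $H_{-u}D=K\times\{-2\tau\}$. ∎

Finally we express two of the results in terms of functions.

**Theorem 6.**

(i) *For $m\ge n\ge3$ there is a function $f:\mathbb R^n\to\mathbb R$ which is a difference of two maxima of at most $8nm$ linear functions, such that both sets of every minimal quasidifferential of $f$ at $0$ are polytopes with at least $m^{n-1}$ vertices.*

(ii) *There is a difference $f:\mathbb R^3\to\mathbb R$ of sublinear functions which is piecewise linear near every point outside one closed ray from $0$ and differentiable at all nonzero points of that ray, such that both sets of every minimal quasidifferential of $f$ at $0$ have a circular disc as a face.*

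**Proof.** The function $f=p_A-p_B$ is its own directional derivative at $0$. So (i) follows from Theorem 2.

For (ii), take $A$ and $B$ from Theorem 5 with $K$ a disc, and consider the ray generated by $-u$. Near a point $(x,z)$ with $x\ne0$, only finitely many terms of (3) are nonzero, by the choice of gaps in Proposition 4. Near a point $(0,z)$ with $z>0$, all terms vanish. At a point $(0,z)$ with $z<0$, both $p_A$ and $p_B$ are differentiable, because $H_{-u}A$ and $H_{-u}B$ are single points. ∎

The following example shows a single deletion of a slab.

**Example.** Let $n=3$, $a=|x_1|+|x_2|$ and $b=\max(|x_1|,|x_2|)$. These are the support functions of the square $F_1=[-1,1]^2$ and of the square $F_2=\operatorname{conv}\{\pm e_1,\pm e_2\}$. Take the floors $\{0\},F_1,3F_2,4F_2$ and the gaps $1,5,6$. Since $b\le a\le2b$, condition (4) holds. We obtain
$$p_A=\max(0,\ a-z,\ 3b-6z,\ 4b-12z),\qquad p_C=(a-z)^++(b-6z)^+,$$
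$$p_B=\max(0,\ a-2z,\ 3b-7z,\ 4b-19z),\qquad p_D=(a-2z)^++(b-12z)^+ .$$
Below the top vertex, all floors of $A$ and $B$ are squares, because the common middle slab changes one square into the other. The least pair lacks this slab, and its bottom facets are translates of the octagon $F_1+F_2$.

**Open questions.**

1. For fixed $n$, can a unique minimal pair of polytopes have more than $O(N^{n-1})$ vertices when an equivalent pair has $N$ vertices?

2. If the dimension is unrestricted, Theorem 2 with $m=n$ turns $N$ vertices into $\exp(c\sqrt N\log N)$ vertices, for an absolute constant $c>0$. Can $\exp(cN)$ be reached?

3. Can the bound of Theorem 4 be kept superpolynomial for factors $\lambda$ much larger than $\sqrt n$?

## References

[1] Bauer, C.: *Minimal and reduced pairs of convex bodies.* Geom. Dedicata 62 (1996), 179 – 192.

[2] Brandenburg, M.-C., M. Grillo and C. Hertrich: *Decomposition polyhedra of piecewise linear functions.* arXiv:2410.04907.

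[3] Demyanov, V. F. and A. M. Rubinov: *Constructive Nonsmooth Analysis.* Frankfurt/M.: Peter Lang 1995.

[4] Fukuda, K. and C. Weibel: *f-vectors of Minkowski additions of convex polytopes.* Discrete Comput. Geom. 37 (2007), 503 – 516.

[5] Grzybowski, J.: *Minimal pairs of convex compact sets.* Arch. Math. 63 (1994), 173 – 181.

[6] Grzybowski, J.: *Minimal quasidifferential of a piecewise linear function in $\mathbb R^3$.* Z. Anal. Anwendungen 24 (2005), 189 – 202.

[7] Grzybowski, J. and R. Urbański: *Minimal pairs of convex sets which share a recession cone.* arXiv:2012.06536.

[8] Hartman, P.: *On functions representable as a difference of convex functions.* Pacific J. Math. 9 (1959), 707 – 713.

[9] Hoeffding, W.: *Probability inequalities for sums of bounded random variables.* J. Amer. Statist. Assoc. 58 (1963), 13 – 30.

[10] Kassa, S. M.: *Minimal pairs of polytopes and their number of vertices.* SINET: Ethiop. J. Sci. 32 (2009).

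[11] Pallaschke, D., S. Scholtes and R. Urbański: *On minimal pairs of convex compact sets.* Bull. Polish Acad. Sci. Math. 39 (1991), 1 – 5.

[12] Pallaschke, D. and R. Urbański: *Pairs of Compact Convex Sets. Fractional Arithmetic with Convex Sets.* Dordrecht: Kluwer 2002.

[13] Schneider, R.: *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge: Cambridge University Press 1993.

[14] Scholtes, S.: *Minimal pairs of convex bodies in two dimensions.* Mathematika 39 (1992), 267 – 273.

[15] Tran, N. M. and J. Wang: *Minimal representations of tropical rational functions.* arXiv:2205.05647.

[16] Weibel, C.: *Maximal f-vectors of Minkowski sums of large numbers of polytopes.* Discrete Comput. Geom. 47 (2012), 519 – 537.
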